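# On the identification limits of counterfactual inference with bounded unobserved confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Dwivedi, Shah and Wornell model the single $p$-dimensional sample from each unit of an observational study by a pairwise exponential family. The interaction matrix, which carries the causal effects, is shared across units and has absolute row sums at most $\beta$. Unobserved confounding gives each unit its own external field, with entries bounded by $\alpha$. We determine what unlimited data reveal about the interactions when each variable takes $q+1$ values. For every population with fields bounded by $\alpha/2$, the interactions that fit the data exactly contain a ball in the row-sum norm and are contained in another. Both radii have order $\min\{\alpha,\alpha^2/q\}$, with universal constants. For binary variables we find an exact threshold: all zero-field models with row sums at most $\beta$ can be reproduced by confounding alone if and only if
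$$\alpha\ge\sqrt{2\beta(1+2\beta)}+\operatorname{arsinh}\sqrt{2\beta}.$$
Consequently, no estimator attains the guarantees that Shah et al. state for discrete variables. Even a scalar confounder forces a constant counterfactual error. As an application, we find the exact worst-case constant in the Hajek–Berger decomposition of binary Markov random fields of bounded width.

## 1 Introduction

Consider a platform that records which items it showed to each user and how the user responded. It would like to know how the same user would have responded to other items. Traits missing from the log influence both the items shown and the responses, and each user is observed once. The records are usually discrete, such as a click or a rating from one to five.

Shah et al. (2022) model the record $x$ of unit $i$ by the distribution $f(\cdot\,;\theta^{(i)},\Theta)$, where
$$
f(x;\theta,\Theta)\propto\exp\big(\theta^\top x+x^\top\Theta x\big). \tag{1}
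$$
The *field* $\theta^{(i)}$ absorbs the unobserved traits of the unit, and its entries are bounded by $\alpha$. The *interaction matrix* $\Theta$ is shared, and its absolute row sums are bounded by $\beta$. They state that $\Theta$ can be learned to any accuracy $\varepsilon$ from polynomially many units, for continuous as well as discrete variables, and they ask whether the dependence on $\varepsilon$ can be improved.

We show that for discrete variables there is an accuracy that no number of units can reach, and we determine its order. The obstruction is that variation of the fields across units can imitate an interaction exactly.

For one treatment and one outcome, this is the classical subject of sensitivity analysis. In model (1), however, a variable may interact with arbitrarily many others, while its field has the single budget $\alpha$. A weak coupling $J$ between two binary variables can be imitated by fields of size about $\sqrt J$. Imitating $d$ couplings of size $1/d$ one at a time therefore costs about $\sqrt d$. Gaussian fields imitate all couplings at once, but they are unbounded. We show that bounded fields can do the same, at a cost that depends on neither the degree nor the dimension.

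**Summary of contributions**

1. For every finite alphabet, we show that the identified set of the interactions is, up to universal constants, a ball of radius $\min\{\alpha,\alpha^2/q\}$ in the norm that defines $\beta$ (Theorem 1). The result holds for each population with fields bounded by $\alpha/2$, and for every direction of perturbation.
2. For binary variables, we find the exact radius of the largest ball of interactions that confounding can imitate. We also give an outer radius that is exact in the limit of small entries (Theorem 2). The first result extends to interactions of any order (Theorem 3).
3. We deduce the order of the limiting minimax error for the interactions (Corollary 1). We also show that unit-level fields and counterfactual means have a constant minimax error under a scalar confounder (Corollary 2).
4. We determine how much white noise can always be factored out of a binary Markov random field of given width (Corollary 3). The proof passes through an optimal zero-free region for partition functions in a strong field (Proposition 2).

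**Outline.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the main results, Section 5 extends them, and Section 6 gives the application. Section 7 sketches the proof of Theorem 1, and Section 8 lists what remains open. The appendices contain complete proofs.

**Notation.** For a matrix $M$, let $\|M\|_\infty$ be the largest absolute row sum and $\|M\|_{\max}$ the largest absolute entry. Let $M^\circ$ be $M$ with its diagonal set to zero. A matrix is *hollow* if it is symmetric with zero diagonal. We write $\mathbf 1$ for the all-ones vector, $x^S=\prod_{t\in S}x_t$, and $\mathrm{MSE}$ for the squared error averaged over coordinates.

## 2 Background and related work

**Exponential families with unobserved confounding.** Our model is that of Shah et al. (2022). Later positive results use more structure. Paschalidis, Daskalakis and Shah (2026) take the interference matrix to be known up to scale and the confounding to have low rank. Sood and Shah (2026) survey the case of finitely many latent types. The Hubbard–Stratonovich transformation writes any Ising model as a mixture of product measures with *unbounded* fields; Marsman et al. (2018) describe its statistical history.

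**Sensitivity analysis and partial identification.** The strength of confounding needed to explain one association has been studied since Cornfield et al. (1959); see Rosenbaum and Silber (2009) and Ding and VanderWeele (2016). Shalizi and Thomas (2011) and D'Amour (2019) give non-identification results for networks and for multiple treatments. Unit-specific parameters can cause inconsistency (Neyman and Scott, 1948), and with discrete outcomes they can destroy point identification (Honoré and Tamer, 2006; Chamberlain, 2010).

The possibility of non-identification is thus well known. Our contribution is the size and shape of the identified set, uniformly in the dimension. In one dimension, the scale $1/q$ is the one suggested by Gauss–Hermite quadrature, which Wu and Yang (2020) use for Gaussian mixtures with unknown variance.

**Decompositions of random fields and zeros of partition functions.** Gray (1970) found how much white noise can be factored out of a symmetric binary Markov chain. Hajek and Berger (1987) proved that a positive amount can be factored out of a binary Markov random field of bounded degree. Newman (1987) related this question to zeros of partition functions and improved the estimates using a theorem of Ruelle. These are the closest precursors of our binary results, and Lemma 3 below is a form of their reduction.

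Zero-free regions in a strong field are classical for summable interactions (Gallavotti, Miracle-Solé and Robinson, 1967). Neumann (2025) and Barvinok (2026) give recent many-body criteria. We are not aware of the optimal constant of Proposition 2 in this literature. Our inductions follow the scheme of Barvinok and Barvinok (2021), which pins one variable and interpolates its value. The use of trees to prove optimality follows Shearer (1985), Scott and Sokal (2005), and Bencs and Buys (2023).

## 3 Problem formulation

### 3.1 Model and counterfactuals

Let $\mathcal X\subset[-1,1]$ be a set of $q+1\ge2$ points that includes $\pm1$. We observe independent vectors $x^{(1)},\dots,x^{(n)}\in\mathcal X^p$ with $x^{(i)}\sim f(\cdot\,;\theta^{(i)},\Theta^\star)$. As in the analysis of Shah et al., we condition on the unobserved covariates, so the fields are arbitrary fixed vectors. We use their constraints, with $\alpha,\beta>0$.

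**Assumption 1 (Bounded parameters).** Every $\theta^{(i)}$ lies in $[-\alpha,\alpha]^p$. The matrix $\Theta^\star$ is symmetric, with $\|\Theta^\star\|_{\max}\le\alpha$ and $\|\Theta^\star\|_\infty\le\beta$.

When discussing counterfactuals, we omit observed covariates and split $x=(a,y)$ into interventions and outcomes. The counterfactual mean $\mu^{(i)}(\tilde a)$ is the mean of $y$ given $a=\tilde a$ under $f(\cdot\,;\theta^{(i)},\Theta^\star)$. Interventions act only through off-diagonal entries of $\Theta^\star$, so these entries are our target.

### 3.2 The identified set

With unlimited units, the empirical distribution of the data is a mixture of the distributions (1) over the fields.

**Definition 1 (Identified set).** For a distribution $P$ on $\mathcal X^p$, let $\mathcal I_\alpha(P)$ be the set of symmetric $\Theta$ such that $P=\int f(\cdot\,;\theta,\Theta)\,\pi(d\theta)$ for some probability measure $\pi$ on $[-\alpha,\alpha]^p$.

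Let $\mathcal C_\alpha$ be the set of functions on $\mathcal X^p$ of the form $\int e^{\theta^\top x}m(d\theta)$, where $m$ is a nonzero, finite, nonnegative measure on $[-\alpha,\alpha]^p$. Absorbing the partition function into $m$ shows that
$$
\Theta\in\mathcal I_\alpha(P)\iff P(x)e^{-x^\top\Theta x}\in\mathcal C_\alpha. \tag{2}
$$
Define $\mathcal K_\alpha=\{\Delta\text{ symmetric}:e^{x^\top\Delta x}\in\mathcal C_\alpha\}$. Thus $\Delta\in\mathcal K_\alpha$ means that $f(\cdot\,;0,\Delta)$ is also the law of a confounded population with no interactions at all.

Convolving measures shows that the product of members of $\mathcal C_\alpha$ and $\mathcal C_{\alpha'}$ lies in $\mathcal C_{\alpha+\alpha'}$. Hence, for $0\le\alpha_0<\alpha$,
$$
\Theta^\star\in\mathcal I_{\alpha_0}(P)\ \Longrightarrow\ \Theta^\star-\mathcal K_{\alpha-\alpha_0}\subseteq\mathcal I_\alpha(P). \tag{3}
$$
For $P=f(\cdot\,;0,\Theta^\star)$, equivalence (2) gives the equality $\mathcal I_\alpha(P)=\Theta^\star-\mathcal K_\alpha$.

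## 4 Main results

Throughout, let
$$\rho=\min\{\alpha,\ \alpha^2/q\}.$$

### 4.1 Size and shape of the identified set

**Theorem 1 (The identified set lies between two balls).** There is a universal $c>0$ such that the following hold for every $p$, every alphabet and every distribution $P$.

(a) Suppose $\Theta^\star\in\mathcal I_{\alpha/2}(P)$. Then every hollow $M$ with $\|M-(\Theta^\star)^\circ\|_\infty\le c\rho$ equals $\Theta^\circ$ for some $\Theta\in\mathcal I_\alpha(P)$.

(b) Any $\Theta,\Theta'\in\mathcal I_\alpha(P)$ satisfy $\|(\Theta-\Theta')^\circ\|_\infty\le\min\{\alpha,16\alpha^2/q\}$.

We prove the two parts in Appendices A and B. Neither part needs sparsity or a high-temperature condition on $\Theta^\star$.

Some slack in the field bound is necessary in part (a). Indeed, changing $x_t$ from $-1$ to $1$ multiplies a member of $\mathcal C_\alpha$ by at most $e^{2\alpha}$. By (2), the off-diagonal entries are therefore identified when every unit has the extreme field $\alpha\mathbf 1$.

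Part (a) rests on the following construction.

**Proposition 1 (Imitating interactions with bounded fields).** There is a universal $c_0\in(0,1)$ such that $\lambda I+\Delta\in\mathcal K_\alpha$ whenever $0<\lambda\le c_0\rho$ and $\Delta$ is hollow with $\|\Delta\|_\infty\le10^{-4}\lambda$.

### 4.2 Exact thresholds for binary variables

For $\mathcal X=\{-1,1\}$, the diagonal of $\Theta$ plays no role. Define
$$A(b)=\sqrt{b(1+b)}+\operatorname{arsinh}\sqrt b .$$

**Theorem 2 (Inner and outer radii).** Let $\mathcal X=\{-1,1\}$.

(a) The set $\mathcal K_\alpha$ contains every hollow $\Delta$ with $\|\Delta\|_\infty\le\beta$, in every dimension, if and only if $\alpha\ge A(2\beta)$.

(b) Every hollow $\Delta\in\mathcal K_\alpha$ satisfies
$$2\|\Delta\|_\infty\le\alpha\tanh\big(2\alpha+2\|\Delta\|_{\max}\big)\le\alpha\tanh3\alpha .$$

(c) For every $p$, the matrix $\Delta=\frac{\alpha\tanh2\alpha}{2(p+2)}(\mathbf 1\mathbf 1^\top-I)$ lies in $\mathcal K_\alpha$. For this matrix, both sides of the first inequality in (b) tend to $\alpha\tanh 2\alpha$ as $p\to\infty$.

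The proof is in Appendices C and D. As $\alpha\to0$, the inner and outer radii are asymptotic to $\alpha^2/8$ and $\alpha^2$. As $\alpha\to\infty$, both are asymptotic to $\alpha/2$.

For example, consider the distributions proportional to $\exp(\sum_{s<t}J_{st}x_sx_t)$ with $\max_t\sum_s|J_{st}|\le1$. Each is a mixture of product measures with fields bounded by $\sqrt2+\log(1+\sqrt2)\approx2.296$, and no smaller number works for all of them.

### 4.3 Consequences for estimation

Let $\mathcal R_n=\inf_{\widehat\Theta}\sup\mathbb E\|(\widehat\Theta-\Theta^\star)^\circ\|$, where the supremum is over all parameters satisfying Assumption 1. The norm may be any norm that lies between $\|\cdot\|_{\max}$ and $\|\cdot\|_\infty$ on symmetric matrices. This includes the operator norm and the $(2,\infty)$-norm used by Shah et al.

**Corollary 1 (Limiting minimax error).** For $p\ge2$,
$$
\mathcal R_n\ge\min\{\beta,c\rho\}\ \text{ for every } n,\qquad\text{and}\qquad \limsup_{n\to\infty}\mathcal R_n\le\min\{\beta,16\rho\}.
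$$

In particular, when $\beta\le c\rho$, the estimator that ignores the data and returns zero is minimax optimal. Restricting the fields to a set of small metric entropy does not remove the obstruction.

**Corollary 2 (A scalar confounder).** Let $\mathcal X=\{-1,1\}$, with $p/2$ interventions and $p/2$ outcomes. Suppose Assumption 1 holds and every $\theta^{(i)}$ is known to be a multiple of $\mathbf 1$. There is $c(\alpha,\beta)>0$ such that, for every $n$ and every even $p$,
$$
\inf_{\widehat\theta}\sup\mathbb E\,\mathrm{MSE}\big(\widehat\theta,\theta^{(1)}\big)\ge c(\alpha,\beta),\qquad
\inf_{\widehat\mu}\sup\mathbb E\,\mathrm{MSE}\big(\widehat\mu,\mu^{(1)}(\mathbf 1)\big)\ge c(\alpha,\beta).
$$

Both corollaries are proved in Appendix E.

**Comparison with the guarantees of Shah et al.** Their Theorem 1, which their Section 5.3 extends to discrete variables, has a sample-size condition involving $n\mathcal M_\theta(n\varepsilon^2)$. Here $\mathcal M_\theta$ is the $\ell_1$ metric entropy of the set of fields. This term vanishes once $n\varepsilon^2\ge2\alpha p$, so the theorem asserts consistency. Corollary 1 rules this out for every estimator. Likewise, Corollary 2 rules out a unit-level error that vanishes with $p$ when the fields are combinations of a fixed number of known vectors.

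Their additional eigenvalue assumption does not exclude our examples. It holds because every configuration has positive probability, once the statistic $x_t^2$ is dropped in the binary case, where it is constant. The eigenvalue may depend on $p$, but in their proofs it affects only the required $n$.

The gap is in the covering argument of their Appendix B. There, a product of $n$ covers of radius $\varepsilon''$ is treated as an $\ell_1$ cover of radius $\varepsilon''$, whereas its radius is $n\varepsilon''$. Our examples do not concern the estimation of fields when $\Theta^\star$ is known, or can be learned from units known to be unconfounded.

## 5 Extensions

### 5.1 Higher-order terms

Let $\mathcal X=\{-1,1\}$ and $H(x)=\sum_{|S|\le r}J_Sx^S$. We say that $H$ has *order* at most $r$ and *width* $\max_t\sum_{S\ni t}|J_S|$. For $r\ge2$ and $b>0$, define
$$A_r(b)=\min_{h>0}\big\{h+b\coth^{r-1}h\big\}.$$

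**Theorem 3 (Exact threshold at every order).** We have $e^H\in\mathcal C_\alpha$ for every $p$ and every real $H$ of order at most $r$ and width at most $b$ if and only if $\alpha\ge A_r(b)$.

For $r=2$, the minimum is attained at $\sinh^2h=b$, so $A_2=A$. For hollow $\Delta$, the polynomial $x^\top\Delta x$ has width $2\|\Delta\|_\infty$. The extremal examples for $r=2$ are of this form, so the proof also gives Theorem 2(a).

Sufficiency follows from the next statement. Its constant is optimal, since a smaller one would contradict the necessity part of Theorem 3.

**Proposition 2 (Zero-free region).** Let $H$ have complex coefficients, order at most $r$ and width at most $b$. If $\gamma\in\mathbb C^p$ satisfies $|\operatorname{Re}\gamma_t|\ge A_r(b)$ for all $t$, then $\sum_{x\in\{-1,1\}^p}e^{H(x)+\gamma^\top x}\ne0$.

### 5.2 Continuous variables

Let $\mathcal X=[-1,1]$. Mixtures of the densities (1) are continuous, so two mixtures with the same law agree on every finite grid. Applying the proof of Theorem 1(b) to grids with $q\to\infty$ shows that $\Theta^\circ$ is point identified. Theorem 1 therefore gives the rate at which identification returns as the alphabet is refined.

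## 6 Application: Factoring noise out of a Markov random field

For a distribution $P$ on $\{-1,1\}^p$, let $\delta_c(P)$ be the largest $\delta\le1/2$ such that $P$ can be obtained from some distribution by flipping each sign independently with probability $\delta$. This is the *critical distortion* studied by Hajek and Berger (1987) and Newman (1987). For Hamming distortions up to $\delta_c(P)$, the rate-distortion function of $P$ equals its Shannon lower bound.

**Corollary 3 (Worst-case critical distortion).** Over all $p$ and all $P\propto e^H$ with $H$ of order at most $r$ and width at most $b$,
$$\inf\delta_c(P)=\frac1{1+e^{2A_r(b)}} .$$

*Proof.* Flipping the signs of a fixed $\sigma\in\{-1,1\}^p$ with probability $\delta=1/(1+e^{2\alpha})$ gives the law proportional to $e^{\alpha\sigma^\top x}$. By Lemma 3, $P$ is a mixture of these laws if and only if $P\in\mathcal C_\alpha$. Now apply Theorem 3. ∎

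## 7 Proof sketch for Theorem 1

### 7.1 The inner ball

After rescaling, we must write $e^{\|u\|_2^2/2+H(u)}$ on a finite grid as the Laplace transform of a positive measure on a box. In one coordinate, we invert the transform along a finite segment of the imaginary axis and truncate the result to an interval. This leaves an exponentially small error. We cancel the error exactly at the $q+1$ grid points by interpolation, which amplifies it by a factor exponential in $q$. Balancing these two exponentials produces the scale $\alpha^2/q$.

Applying this inverse in every coordinate gives an exact representation by a density that may be signed. A saddle-point estimate shows that the one-coordinate inverse does not vanish on functions with a small logarithmic derivative. The estimate also bounds the influence of that coordinate on the others. The row-sum condition then closes an induction on $p$ with no loss in the constants. So the density never vanishes, and it is positive by continuity from $H=0$.

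### 7.2 The outer ball

Given two representations of $P$, we compare them at $x_t=1$ and $x_t=-1$. A cross-ratio removes every interaction outside row $t$. We then take a divided difference of order $q$ in each remaining coordinate. This preserves positivity and magnifies the effect of row $t$ by a factor of order $q/\alpha$. The field at $t$ can offset only $O(\alpha)$, so the row has $\ell_1$ norm $O(\alpha^2/q)$.

## 8 Discussion

For discrete data, the bounds $\alpha$ and $\beta$ play opposing roles: fields of size $\alpha$ can imitate a ball of interactions in the norm that defines $\beta$. Under Assumption 1 alone, the natural goal is therefore an interval for a causal effect. A finer alphabet shrinks the uncertainty about the interactions at rate $1/q$.

Several questions remain. The constants in Theorem 1 are far apart, and we do not know the analogue of $A$ for $q\ge2$. We do not know whether the term $\|\Delta\|_{\max}$ can be removed from Theorem 2(b). The upper bound in Corollary 1 is asymptotic and uses an inefficient estimator. Finally, our lower bounds concern finite alphabets and give no finite-sample rate for continuous variables.

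## Appendix

## A Proof of Theorem 1 Part I: The inner ball

Replacing $\alpha$ by $\alpha/2$ reduces $\rho$ by a factor of at most four. Take $\lambda=c_0\rho/4$. By Proposition 1 and (3), the set $\mathcal I_\alpha(P)$ contains $\Theta^\star-\lambda I-\Delta$ for every hollow $\Delta$ with $\|\Delta\|_\infty\le10^{-4}\lambda$. This proves part (a) with $c=10^{-4}c_0/4$.

It remains to prove Proposition 1. Set $\eta=10^{-4}$, and write $w(g)=\int g\,dw$ for a complex measure $w$. We use two lemmas, proved in Appendices A.1 and A.2.

**Lemma 1 (Inversion in one coordinate).** There is a universal $C_0$ with the following property. Let $K\ge C_0\sqrt q$, $R=10K$ and $\mathbb D=\{u\in\mathbb C:|u|\le R\}$. Let $\mathcal U\subset[-K/16,K/16]$ consist of $q+1$ points. Then there are complex measures $w_\vartheta$ on $\mathbb D$, depending continuously on $\vartheta\in[-K,K]$ in total variation, such that:

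(i) For every entire $g$ and every $u\in\mathcal U$, we have $\int_{-K}^Ke^{\vartheta u}w_\vartheta(g)\,d\vartheta=e^{u^2/2}g(u)$.

(ii) If $g$ is entire, and $g\neq0$ and $|g'/g|\le\eta R$ on $\mathbb D$, then $w_\vartheta(g)\ne0$ and $|w_\vartheta(ug)|\le R|w_\vartheta(g)|$.

(iii) All moments $w_\vartheta(u^k)$ are real, and $w_\vartheta(1)>0$.

For $\vartheta\in[-K,K]^p$, let $W_\vartheta=w_{\vartheta_1}\otimes\dots\otimes w_{\vartheta_p}$.

**Lemma 2 (Non-vanishing in every dimension).** Let $H(u)=\sum_th_tu_t+\sum_{s<t}J_{st}u_su_t$ have complex coefficients, and put $J_{ts}=J_{st}$. Suppose
$$
|h_t|+R\sum_{s\ne t}|J_{st}|\le\eta R\quad\text{for all }t. \tag{4}
$$
Then $W_\vartheta(e^H)\ne0$, and $|W_\vartheta(u_te^H)|\le R|W_\vartheta(e^H)|$ for all $t$.

**Proof of Proposition 1.** Let $c_0=\min\{1/32,1/(2C_0^2)\}$, $K=\alpha/\sqrt{2\lambda}$ and $\mathcal U=\sqrt{2\lambda}\,\mathcal X$. The bound $\lambda\le c_0\rho$ gives $K\ge C_0\sqrt q$ and $\sqrt{2\lambda}\le K/16$, so Lemma 1 applies.

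Let $H(u)=u^\top\Delta u/(2\lambda)$. Then $h=0$ and $J_{st}=\Delta_{st}/\lambda$, so $\tau H$ satisfies (4) for every $\tau\in[0,1]$. The function $\tau\mapsto W_\vartheta(e^{\tau H})$ is continuous. It is real and positive at zero by (iii), and it never vanishes by Lemma 2. Hence $W_\vartheta(e^H)>0$.

Apply (i) to each monomial in the power series of $e^H$, which converges uniformly on $\mathbb D^p$. This gives
$$
\int_{[-K,K]^p}e^{\vartheta^\top u}\,W_\vartheta(e^H)\,d\vartheta=e^{\|u\|_2^2/2+H(u)}\qquad\text{for }u\in\mathcal U^p.
$$
Substituting $u=\sqrt{2\lambda}\,x$ and $\theta=\sqrt{2\lambda}\,\vartheta$ shows that $e^{x^\top(\lambda I+\Delta)x}\in\mathcal C_\alpha$. ∎

### A.1 Proof of Lemma 1: Inversion in one coordinate

Write $\|g\|=\max_{\mathbb D}|g|$. We take $C_0$ large enough for the estimates below, noting that $K\ge C_0$. We construct $w_\vartheta=F_\vartheta+G_\vartheta$, where $G_\vartheta$ is a small correction to
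$$
F_\vartheta(g)=\frac1{2\pi i}\int_{-4iK}^{4iK}g(\zeta)\,e^{\zeta^2/2-\vartheta\zeta}\,d\zeta .
$$

**Error of the main term.** Define the entire function
$$E(u)=e^{u^2/2}g(u)-\int_{-K}^Ke^{\vartheta u}F_\vartheta(g)\,d\vartheta.$$
Integrating first in $\vartheta$ shows that the last integral equals
$$
\frac1{2\pi i}\int_{-4iK}^{4iK}g(\zeta)e^{\zeta^2/2}\,\frac{e^{K(\zeta-u)}-e^{-K(\zeta-u)}}{\zeta-u}\,d\zeta .
$$
Let $\Gamma_\pm$ be the polygonal path through $-4iK$, $\pm K-4iK$, $\pm K+4iK$ and $4iK$. Suppose $|u|\le K/8$. The integrand is entire, so we may move the path to $\Gamma_-$. We then move the term containing $e^{-K(\zeta-u)}$ to $\Gamma_+$, which contributes the residue $e^{u^2/2}g(u)$. Therefore
$$
E(u)=\sum_\pm\frac{\pm1}{2\pi i}\int_{\Gamma_\pm}g(\zeta)\,\frac{e^{\zeta^2/2\mp K(\zeta-u)}}{\zeta-u}\,d\zeta .
$$
On $\Gamma_\pm$ we have $\operatorname{Re}[(\zeta\mp K)^2]\le0$, so $|e^{\zeta^2/2\mp K\zeta}|\le e^{-K^2/2}$. Also $|e^{\pm Ku}|\le e^{K^2/8}$ and $|\zeta-u|\ge7K/8$, and each path has length $10K$. Thus
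$$
|E(u)|\le4e^{-3K^2/8}\|g\|\qquad\text{for }|u|\le K/8. \tag{5}
$$

**The correction.** Let $N=\lfloor K^2/8\rfloor\ge q+2$. Let $\chi$ be the density of a sum of $N$ independent uniform variables on $[-4/K,4/K]$. It is supported in $[-K/2,K/2]$ and has $q$ continuous derivatives. Each uniform density is at most $K/8$, and its derivative is a measure of total variation $K/4$. Hence
$$\|\chi^{(j)}\|_\infty\le(K/8)(K/4)^j\qquad\text{for }j\le q.$$
The Laplace transform of $\chi$ is $B(u)=\big(\sinh(4u/K)/(4u/K)\big)^N$. Since $|\sinh v/v-1|\le0.043$ for complex $|v|\le1/2$, we have $|B(u)|\ge e^{-K^2/100}$ for $|u|\le K/8$. By (5),
$$|E/B|\le M:=4e^{-0.365K^2}\|g\|\qquad\text{on this disc.}$$

Let $Q$ be the polynomial of degree at most $q$ that interpolates $E/B$ on $\mathcal U=\{u_0,\dots,u_q\}$. Define
$$G_\vartheta(g)=\big(Q(-\partial)\chi\big)(\vartheta),$$
where $\partial$ denotes differentiation. This is a linear combination of the values $E(u_j)$, with coefficients continuous in $\vartheta$. So $w_\vartheta$ is a measure with the stated continuity. Integration by parts gives $\int e^{\vartheta u}G_\vartheta(g)\,d\vartheta=Q(u)B(u)$, which equals $E(u)$ on $\mathcal U$. This proves (i).

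To bound $G_\vartheta$, write $Q$ in Newton's form:
$$
Q(u)=\sum_{k=0}^qd_k\prod_{j<k}(u-u_j),\qquad d_k=\frac1{2\pi i}\oint_{|\zeta|=K/8}\frac{(E/B)(\zeta)}{\prod_{j\le k}(\zeta-u_j)}\,d\zeta .
$$
Since $|u_j|\le K/16$, we have
$$|d_k|\le2M(16/K)^k\qquad\text{and}\qquad\Big\|\prod_{j<k}(-\partial-u_j)\chi\Big\|_\infty\le(K/8)(5K/16)^k.$$
Summing over $k$ and using $q\le K^2/C_0^2$ gives
$$
|G_\vartheta(g)|\le KM\,5^{q}\le e^{-K^2/4}\|g\|,\qquad\text{and}\qquad G_\vartheta=0\ \text{ for }|\vartheta|>K/2. \tag{6}
$$

**Saddle-point estimate.** Let $g$ be as in (ii), and write $g=e^\psi$ on $\mathbb D$. Then $|\psi'|\le K/1000$ on $\mathbb D$. Cauchy's estimate gives $|\psi''(\zeta)|\le2\eta$ for $|\zeta|\le5K$.

The map $\zeta\mapsto\vartheta-\psi'(\zeta)$ is therefore a contraction of the disc $|\zeta-\vartheta|\le K/1000$. Its fixed point $\zeta_0$ is a critical point of $S(\zeta)=\psi(\zeta)+\zeta^2/2-\vartheta\zeta$, and
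$$
\big|S(\zeta)-S(\zeta_0)-(\zeta-\zeta_0)^2/2\big|\le\eta|\zeta-\zeta_0|^2\qquad\text{for }|\zeta|\le5K. \tag{7}
$$
Move the path defining $F_\vartheta$ to the polygon through $-4iK$, $\zeta_0-4iK$, $\zeta_0+4iK$ and $4iK$. This polygon lies in $|\zeta|\le5K$.

On the two short segments, $|\operatorname{Re}(\zeta-\zeta_0)|\le1.001K$ and $|\operatorname{Im}(\zeta-\zeta_0)|\ge3.999K$. So (7) gives $|e^{S(\zeta)}|\le e^{-7K^2}|e^{S(\zeta_0)}|$ there. On the long segment $\zeta=\zeta_0+iy$, it gives
$$\big|e^{S(\zeta)-S(\zeta_0)}-e^{-y^2/2}\big|\le e^{-y^2/2}\big(e^{\eta y^2}-1\big).$$
The right side integrates to less than $0.001\sqrt{2\pi}$. Also $\int|y|e^{-(1/2-\eta)y^2}dy<0.8\sqrt{2\pi}$. With $T=e^{S(\zeta_0)}/\sqrt{2\pi}$ and $K$ large, we obtain
$$
|F_\vartheta(g)-T|\le|T|/10,\qquad |F_\vartheta((u-\zeta_0)g)|\le|T|. \tag{8}
$$
Since $|\zeta_0|\le1.001K$, these bounds imply $|F_\vartheta(ug)|\le2K|T|$.

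**Combining the estimates.** Suppose $|\vartheta|\le K/2$. The bound on $\psi'$ gives $|g(\zeta_0)|\ge e^{-0.02K^2}\|g\|$. Moreover,
$$\operatorname{Re}(\zeta_0^2/2-\vartheta\zeta_0)\ge-K^2/8-10^{-6}K^2.$$
Hence $|T|\ge e^{-0.15K^2}\|g\|$. By (6), for every $\vartheta\in[-K,K]$,
$$|G_\vartheta(g)|\le e^{-K^2/10}|T|\qquad\text{and}\qquad|G_\vartheta(ug)|\le Re^{-K^2/10}|T|.$$
Together with (8), this gives $|w_\vartheta(g)-T|\le|T|/5$ and $|w_\vartheta(ug)|\le3K|T|$, which proves (ii).

If $g$ has real Taylor coefficients, then $F_\vartheta(g)$ is real by conjugation symmetry. So are $E(u_j)$, $Q$ and $G_\vartheta(g)$. For $g=1$, we have $\zeta_0=\vartheta$ and $T>0$, so $w_\vartheta(1)\ge4T/5>0$. This proves (iii). ∎

### A.2 Proof of Lemma 2: Non-vanishing in every dimension

We induct on $p$, the case $p=0$ being trivial. Fix $t$, set $u_t=\zeta$, and write $H=h_t\zeta+H_\zeta(u_{-t})$. The linear coefficients of $H_\zeta$ are $h_s+J_{st}\zeta$, so $H_\zeta$ satisfies (4) for every $\zeta\in\mathbb D$.

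Let $W'$ be the product of the measures at the coordinates other than $t$. Define the entire function $g(\zeta)=e^{h_t\zeta}W'(e^{H_\zeta})$. By induction, $g$ has no zeros in $\mathbb D$, and there
$$
\Big|\frac{g'(\zeta)}{g(\zeta)}\Big|=\Big|h_t+\sum_{s\ne t}J_{st}\frac{W'(u_se^{H_\zeta})}{W'(e^{H_\zeta})}\Big|\le|h_t|+R\sum_{s\ne t}|J_{st}|\le\eta R .
$$
Since $W_\vartheta(e^H)=w_{\vartheta_t}(g)$ and $W_\vartheta(u_te^H)=w_{\vartheta_t}(ug)$, both claims follow from Lemma 1(ii). ∎

## B Proof of Theorem 1 Part II: The outer ball

Let $\Delta=\Theta-\Theta'$. By (2), there are $L_1,L_2\in\mathcal C_\alpha$ with $L_2=e^{x^\top\Delta x}L_1$. Fix $t$, and let $L_j^\pm$ be the restriction of $L_j$ to $x_t=\pm1$. Then
$$L_2^+L_1^-=\exp\Big(4\sum_{s\ne t}\Delta_{ts}x_s\Big)L_2^-L_1^+ .$$
Let $m(d\theta,d\theta')$ be the product of the measures representing $L_1$ and $L_2$, and put $\xi=\theta+\theta'$. For every $x_{-t}\in\mathcal X^{p-1}$, the identity reads
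$$
\int e^{\theta_t'-\theta_t}\prod_{s\ne t}e^{\xi_sx_s}\,dm=\int e^{\theta_t-\theta_t'}\prod_{s\ne t}e^{(\xi_s+4\Delta_{ts})x_s}\,dm. \tag{9}
$$
Let $V=\sum_{s\ne t}|\Delta_{ts}|$, and choose signs $\epsilon_s$ with $\epsilon_s\Delta_{ts}=|\Delta_{ts}|$. Evaluating (9) at $x_s=\epsilon_s$ and using $|\theta_t-\theta_t'|\le2\alpha$ gives $V\le\alpha$.

Let $\phi_s(h)$ be the divided difference of $y\mapsto e^{hy}$ at the $q+1$ nodes $\epsilon_s\mathcal X$. It has the form $\sum_{x\in\mathcal X}c_s(x)e^{h\epsilon_sx}$, with coefficients independent of $h$. By the Hermite–Genocchi formula,
$$\phi_s(h)=\frac{h^q}{q!}\,\mathbb E\,e^{hY_s},$$
where $Y_s\in[-1,1]$ is a uniformly random convex combination of the nodes. Hence $\phi_s(h)>0$ and $(\log\phi_s)'(h)\ge q/h-1$ for $h>0$.

Fix $\gamma>2\alpha$. Multiply (9) by $\prod_{s\ne t}c_s(x_s)e^{\gamma\epsilon_sx_s}$ and sum over $x_{-t}$. With $h_s=\gamma+\epsilon_s\xi_s>0$, we get
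$$
\int e^{\theta_t'-\theta_t}\prod_{s\ne t}\phi_s(h_s)\,dm=\int e^{\theta_t-\theta_t'}\prod_{s\ne t}\phi_s\big(h_s+4|\Delta_{ts}|\big)\,dm .
$$
Since $V\le\alpha$, every argument of $\phi_s$ is at most $\gamma+6\alpha$. The product on the right is therefore at least $\exp\big(4V(\frac q{\gamma+6\alpha}-1)\big)$ times the positive product on the left. Comparing the two sides and letting $\gamma\downarrow2\alpha$ gives
$$V\Big(\frac q{8\alpha}-1\Big)\le\alpha .$$
If $q\ge16\alpha$, this yields $V\le16\alpha^2/q$. Otherwise $V\le\alpha\le16\alpha^2/q$. ∎

## C Proof of Theorem 3 and Theorem 2(a): The exact threshold

In Appendices C and D, we take $\mathcal X=\{-1,1\}$. For $\sigma\in\{-1,1\}^p$ and $\gamma>0$, define
$$
\ell^\gamma_\sigma(L)=\sum_xL(x)\prod_t\sigma_tx_te^{\gamma\sigma_tx_t},\qquad\text{so that}\qquad\ell_\sigma^\gamma(e^{\theta^\top x})=\prod_t2\sinh(\gamma+\sigma_t\theta_t). \tag{10}
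$$

**Lemma 3 (Binary inversion).** For a nonzero real function $L$, the following are equivalent:

1. $L\in\mathcal C_\alpha$;
2. $\ell^\alpha_\sigma(L)\ge0$ for all $\sigma$;
3. $L$ is a nonnegative combination of the functions $e^{\alpha\sigma^\top x}$.

*Proof.* By (10), statement 1 implies statement 2. Also, $\ell^\alpha_\sigma(e^{\alpha\sigma'^\top x})$ equals $(2\sinh2\alpha)^p$ if $\sigma'=\sigma$ and zero otherwise. These $2^p$ exponentials therefore form a basis, and
$$L=(2\sinh2\alpha)^{-p}\sum_\sigma\ell^\alpha_\sigma(L)\,e^{\alpha\sigma^\top x}.$$
So statement 2 implies statement 3, which implies statement 1 by definition. ∎

### C.1 Proof of Proposition 2: Zero-free region

Let $h$ attain the minimum in $A_r(b)$, and put $\kappa=\coth h>1$. Flipping the sign of a variable preserves the width, so we may assume that $\operatorname{Re}\gamma_t\ge h+b\kappa^{r-1}$ for all $t$.

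Let $Z$ be the sum in the proposition, and write $\langle g\rangle=Z^{-1}\sum_xg(x)e^{H(x)+\gamma^\top x}$. We prove by induction on $p$ that
$$Z\ne0\qquad\text{and}\qquad|\langle x^S\rangle|\le\kappa^{|S|}\ \text{ for all }S.$$
The case $p=0$ is trivial.

Fix $t$ and write $H=H_0+x_tH_1$, where $H_0$ and $H_1$ do not involve $x_t$. For $u\in[-1,1]$, the polynomial $H_0+uH_1$ has order at most $r$ and width at most $b$. Let
$$Z_u=\sum_{x_{-t}}\exp\big(H_0+uH_1+u\gamma_t+\gamma_{-t}^\top x_{-t}\big),$$
and let $\langle\cdot\rangle_u$ be the corresponding average. By induction, $Z_u\ne0$ and $|\langle H_1\rangle_u|\le b\kappa^{r-1}$. Hence
$$\frac d{du}\log|Z_u|=\operatorname{Re}\big(\gamma_t+\langle H_1\rangle_u\big)\ge h,$$
so $|Z_1|\ge e^{2h}|Z_{-1}|$. It follows that $Z=Z_1+Z_{-1}\ne0$ and $|Z_1|+|Z_{-1}|\le\kappa|Z|$. For $S\ni t$,
$$
|\langle x^S\rangle|=\frac{\big|Z_1\langle x^{S\setminus t}\rangle_1-Z_{-1}\langle x^{S\setminus t}\rangle_{-1}\big|}{|Z|}\le\kappa^{|S|}.
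$$
Since $t$ was arbitrary, the induction is complete. ∎

### C.2 Sufficiency

Let $\alpha\ge A_r(b)$. For $y=\pm1$ we have $y=-ie^{i\pi y/2}$. Thus $\ell_\sigma^\alpha(e^{\tau H})$ equals $(-i)^p$ times the sum in Proposition 2, taken for $\tau H$ and $\gamma_t=\sigma_t(\alpha+i\pi/2)$.

As a function of $\tau\in[0,1]$, it is therefore real, continuous and nonzero. At $\tau=0$ it equals $(2\sinh\alpha)^p>0$. So $\ell^\alpha_\sigma(e^H)>0$ for all $\sigma$, and Lemma 3 gives $e^H\in\mathcal C_\alpha$. ∎

### C.3 Necessity

Fix an odd integer $d$ and let $J=b/(d+1)$. Let $\mathcal T_0$ be a single vertex. Build the hypertree $\mathcal T_k$ from a root $o$ and $d$ hyperedges, each consisting of $o$ and the roots of $r-1$ new copies of $\mathcal T_{k-1}$. Let $H_k=-J\sum_Sx^S$, where $S$ ranges over all hyperedges of $\mathcal T_k$. Each vertex lies in at most $d+1$ hyperedges, so $H_k$ has width at most $b$.

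Suppose $e^{H_k}\in\mathcal C_\alpha$ for all $k$, and fix $\gamma>\alpha$. Define
$$Z_k=\ell^\gamma_{\mathbf 1}(e^{H_k}),\qquad m_k=\ell^\gamma_{\mathbf 1}(x_oe^{H_k})/Z_k.$$
By (10), $Z_k>0$. Inserting $x_o$ replaces the root's factor $\sinh$ in (10) by $\cosh$, so $m_k>1$. Write $m_k=\coth h_k$ with $h_k>0$.

Now sum over all variables except $x_o$, using $e^{-Jx^S}=\cosh J-x^S\sinh J$ on the hyperedges at the root. Put $y=m_{k-1}^{r-1}\tanh J>0$. The contribution of $x_o=\pm1$ to $Z_k$ is
$$
\frac{Z_k(1\pm m_k)}2=\pm e^{\pm\gamma}(1\mp y)^d\,\big(Z_{k-1}^{r-1}\cosh J\big)^d .
$$
Taking the ratio gives
$$e^{2h_k}=e^{2\gamma}\Big(\frac{1-y}{1+y}\Big)^d.$$
Since $d$ is odd, $y<1$. Hence $h_k=\gamma-d\operatorname{artanh}y\le\gamma-dy$, and
$$
h_k-h_{k-1}\le\gamma-\big(h_{k-1}+d\tanh J\,\coth^{r-1}h_{k-1}\big)\le\gamma-A_r(d\tanh J).
$$
Every $h_k$ is positive, so $\gamma\ge A_r(d\tanh J)$. The function $A_r$ is concave and hence continuous on $(0,\infty)$. Letting $\gamma\downarrow\alpha$ and $d\to\infty$ gives $\alpha\ge A_r(b)$. ∎

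## D Proof of Theorem 2(b) and (c): The outer radius

### D.1 The upper bound

Suppose $L=e^{x^\top\Delta x}=\int e^{\theta^\top x}dm$. Fix $t$, and define $L^\pm$, $V$ and $\epsilon_s$ as in Appendix B. Then $L^+=\exp(4\sum_{s\ne t}\Delta_{ts}x_s)L^-$. Apply $\ell_\epsilon^\gamma$ in the variables $x_{-t}$, with $\gamma>\alpha$. Writing $h_s=\gamma+\epsilon_s\theta_s\in(0,\gamma+\alpha]$, we get
$$
\int e^{\theta_t}\prod_{s\ne t}\sinh h_s\,dm=\int e^{-\theta_t}\prod_{s\ne t}\sinh\big(h_s+4|\Delta_{ts}|\big)\,dm .
$$
The derivative of $\log\sinh$ is $\coth$, which is convex and decreasing on $(0,\infty)$. Therefore
$$
\log\frac{\sinh(h_s+4|\Delta_{ts}|)}{\sinh h_s}\ge4|\Delta_{ts}|\coth\big(\gamma+\alpha+2\|\Delta\|_{\max}\big).
$$
Comparing the two integrals and letting $\gamma\downarrow\alpha$ gives $4V\coth(2\alpha+2\|\Delta\|_{\max})\le2\alpha$. This is the first inequality. It implies $2\|\Delta\|_{\max}\le\alpha$, which gives the second. ∎

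### D.2 The matching example

Let $\kappa=\coth2\alpha$ and $J=\alpha/((p+2)\kappa)$. Then $e^{x^\top\Delta x}$ is proportional to $\mathbb E\,e^{g\mathbf 1^\top x}$ with $g\sim N(0,J)$. By Lemma 3 and (10), it suffices to show that $\int_{\mathbb R}F_k\ge0$ for $0\le k\le p$, where
$$F_k(g)=\sinh^{p-k}(\alpha+g)\,\sinh^k(\alpha-g)\,e^{-g^2/(2J)} .$$
We have $F_k\ge0$ on $[-\alpha,\alpha]$ and $F_k(-g)=F_{p-k}(g)$. So it is enough to prove, for every $k$, that
$$
\int_\alpha^\infty|F_k|\le\int_0^\alpha F_k. \tag{11}
$$

For $u>0$, define $v>0$ by $\coth v=\coth u+2\kappa$. The map $u\mapsto v$ is increasing. We have $v<u$, and also $v<\alpha$ because $2\kappa>\coth\alpha$. Let $\omega=\sinh u/\sinh v$, so that $du/dv=\omega^2$. The addition formula gives
$$
\frac{\sinh(2\alpha+u)}{\sinh u}=\sinh2\alpha\,(\coth u+\kappa)=\sinh2\alpha\,(\coth v-\kappa)=\frac{\sinh(2\alpha-v)}{\sinh v}.
$$
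Thus $\sinh(2\alpha+u)=\omega\sinh(2\alpha-v)$. Also $(\alpha+u)^2-(\alpha-v)^2\ge2\alpha(u+v)$. Combining these facts,
$$
|F_k(\alpha+u)|\,\frac{du}{dv}\le\big(\omega e^{-\kappa(u+v)}\big)^{p+2}F_k(\alpha-v). \tag{12}
$$
The function $D(u)=\kappa(u+v)-\log\omega$ tends to zero as $u\downarrow0$. With $y=\coth u$,
$$
D'(u)=\kappa-y+\frac{(y^2-1)(y+3\kappa)}{(y+2\kappa)^2-1}=\frac{4\kappa(\kappa^2-1)}{(y+2\kappa)^2-1}>0 .
$$
So $\omega e^{-\kappa(u+v)}\le1$, and integrating (12) in $v$ proves (11). ∎

## E Proofs of the consequences for estimation

### E.1 Proof of Corollary 1: Limiting minimax error

**Lower bound.** Let $\lambda=c_0\rho$ and $P(x)\propto e^{\lambda\|x\|_2^2}$. Let the only nonzero entries of $\Delta$ be $\Delta_{12}=\Delta_{21}=\min\{\beta,10^{-4}\lambda\}$. Both $\Delta$ and $-\Delta$ satisfy Assumption 1. By Proposition 1 and (2), both lie in $\mathcal I_\alpha(P)$.

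For either matrix, draw the fields independently from the corresponding mixing measure. The data then have law $P^{\otimes n}$ in both cases. By the triangle inequality, any estimator has average risk at least $\|\Delta\|=\Delta_{12}$ in one of the two cases. The supremum over fixed fields is at least this average.

**Upper bound.** The zero estimator has error at most $\beta$. For the other bound, choose an admissible pair $(\widehat\Theta,\widehat\pi)$ whose mixture is closest in $\ell_1$ to the empirical distribution.

The average $\bar P=n^{-1}\sum_if(\cdot\,;\theta^{(i)},\Theta^\star)$ is an admissible mixture. Its expected $\ell_1$ distance from the empirical distribution is at most $\sqrt{(q+1)^p/n}$. So the distance between the fitted mixture and $\bar P$ tends to zero in probability, uniformly over the parameters.

The admissible pairs form a compact set, with the weak topology on the mixing measure, and the mixture depends continuously on the pair. By Theorem 1(b), for every $\varepsilon>0$, any two sufficiently close mixtures have off-diagonal parts within $16\rho+\varepsilon$. The error is always at most $2\beta$, so the bound follows in expectation. ∎

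### E.2 Proof of Corollary 2: A scalar confounder

We use Griffiths' inequality (Kelly and Sherman, 1968): in an Ising model with nonnegative fields and couplings, the mean of each variable is nondecreasing in each coupling.

**Two populations with the same law.** Let $b=\min\{\beta,\,c_0\alpha/2,\,c_0\alpha^2/4,\,1/2\}$. Apply Proposition 1 in dimension one, with alphabet $\{-1,-1+2/p,\dots,1\}$, field bound $\alpha p/2$, and $\lambda=bp$. Evaluating the resulting identity at $\mathbf 1^\top x/p$ gives a nonnegative measure $m$ such that
$$e^{(b/p)(\mathbf 1^\top x)^2}=\int_{-\alpha/2}^{\alpha/2}e^{z\mathbf 1^\top x}\,m(dz)\qquad\text{on }\{-1,1\}^p .$$
The matrix $\Theta_1=(b/p)(\mathbf 1\mathbf 1^\top-I)$ satisfies Assumption 1. Fix $z_1\in\{0,\alpha/2\}$ and multiply the identity by $e^{z_1\mathbf 1^\top x}$. We obtain a probability measure $\pi$ on $[-\alpha,\alpha]$ for which the following populations generate data with the same law:

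- In population 1, $\Theta^\star=\Theta_1$ and every field equals $z_1\mathbf 1$.
- In population 0, $\Theta^\star=0$ and the fields are $z^{(i)}\mathbf 1$, with $z^{(i)}$ drawn independently from $\pi$.

Let $\tau_j$ be the coordinate average of the target in population $j$, and let $\widehat\tau$ be that of the estimate. The MSE is at least $(\widehat\tau-\tau_j)^2$. Since $\tau_1$ is a constant and the data have the same law, both expected squared errors can be computed in population 0. The worst-case risk is therefore at least
$$
\tfrac12\,\mathbb E\big[(\widehat\tau-\tau_0)^2+(\widehat\tau-\tau_1)^2\big]\ge\tfrac14\,\mathbb E(\tau_0-\tau_1)^2. \tag{13}
$$

**Counterfactual means.** Take $z_1=0$. In population 1, setting $a=\mathbf 1$ gives each outcome the field $b$. Griffiths' inequality then gives $\tau_1\ge\tanh b$. In population 0, we have $\tau_0=\tanh z^{(1)}$, whose mean is $\mathbb Ex_1=0$. So (13) is at least $\frac14\tanh^2b$.

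**Fields.** Take $z_1=\alpha/2$, so that $\tau_1=z_1$ and $\tau_0=z^{(1)}$. In population 1, delete all couplings not involving $x_1$. The remaining graph is a star, so Griffiths' inequality gives
$$
\mathbb Ex_1\ge\tanh\Big(z_1+(p-1)\operatorname{artanh}\big(\tanh(2b/p)\tanh z_1\big)\Big)\ge\tanh\Big(z_1+\frac b2\tanh z_1\Big).
$$
Write the last quantity as $\tanh z_1+\delta$, where $\delta>0$ depends only on $\alpha$ and $\beta$. In population 0, $\mathbb Ex_1=\mathbb E\tanh z^{(1)}$. Since $\tanh$ is 1-Lipschitz, $\mathbb E(z^{(1)}-z_1)^2\ge\delta^2$. So (13) is at least $\delta^2/4$. ∎
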